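\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\def\var{\mathrm{var}}
\def\ave{\mathop{\mathrm{ave}}}
\def\X{{\bf X}}
\def\one{{\bf 1}}
\def\bmu{{\boldsymbol\mu}}
\def\bth{{\boldsymbol\theta}}
\def\R{\mathbb{R}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\pf{\noindent{\it Proof. }}
\def\qed{\hfill$\Box$\medskip}

\title{\bf A Note on the Minimal Sample Sizes for\\ High Dimensional Two Sample Mean Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how small two samples can be if a standardized mean difference of squared length of order $\sqrt p$ is to be detected as the dimension $p$ grows. The coordinates have unknown scales and shapes. They are assumed weakly dependent, with bounded standardized densities and bounded variance ratios between the samples. If each sample has at least three observations, a total of $n=11$ is necessary and sufficient. If the standardized difference in each coordinate is bounded, the number is ten. In that case the minimax squared separation has order $p$, $p/\log^2p$, $p^{3/5}$, $\sqrt{p\log p}$ and $\sqrt p$ for $4\le n\le6$, $n=7$, $n=8$, $n=9$ and $n\ge10$, respectively, with an extra overlap condition when $n=7$. The lower bounds apply to all tests, and they hold for densities arbitrarily close to normal.
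\end{abstract}

\section{Introduction}
Two independent random samples $\X_{i1},\dots,\X_{in_i}$, $i=1,2$, of sizes $n_1,n_2\ge2$ are drawn from $p$-variate distributions with means $\bmu_i=(\mu_{i1},\dots,\mu_{ip})$ and unknown coordinate variances $\sigma_{ik}^2$. The distributions may differ in spread and in shape. The hypotheses are
\begin{align*}
H_0:\bmu_1=\bmu_2\quad\mbox{and}\quad H_1:\bmu_1\ne\bmu_2 .
\end{align*}
Put $n=n_1+n_2$ and $\gamma=n_1/n_2$. When the coordinates are recorded in unrelated units, the signal is naturally measured by
\[
\|\bth\|^2=\sum_{k=1}^p\theta_k^2,\qquad
\theta_k=\frac{\mu_{1k}-\mu_{2k}}{(\sigma_{1k}^2+\gamma\sigma_{2k}^2)^{1/2}} .
\]

The tests of Bai and Saranadasa (1996) and Chen and Qin (2010) depend on the units. Dividing by the sample variances removes this dependence but creates a bias, which limits $p$ to a power of $n$ in Srivastava, Katayama and Kano (2013) and Feng et al.\ (2015). Park and Ayyala (2013) used leave-out variances. Feng and Sun (2015) gave a leave-two-out statistic that is invariant under both rescaling and shifts and has null mean exactly zero, and they proposed it for arbitrarily large $p$. Shu and Zhu (2027) proved the validity of a bootstrap for this statistic and its higher order analogues, for sub-Gaussian data with $\log p$ almost as large as $n^{1/3}$. In all these papers $n\to\infty$. Li (2022) keeps the sample sizes fixed, as small as three, but with a statistic that depends on the units.

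An exactly centered statistic accumulates no bias over the coordinates, so it does not obviously need $n\to\infty$. This suggests a question: if the dimension may be arbitrarily large, how small may the samples be? With known scales and weakly dependent coordinates, two observations per sample suffice to detect $\|\bth\|^2$ of order $\sqrt p$. This is the optimal order even for normal data (Ingster and Suslina 2003).

We answer the question for weakly dependent coordinates with bounded standardized densities and bounded ratios $\sigma_{1k}/\sigma_{2k}$. Some test attains the order $\sqrt p$ if and only if
\[
d:=(n_1-3)_++(n_2-3)_+\ge5 ,
\]
that is, if and only if $n\ge11$ or $\{n_1,n_2\}=\{2,8\}$. The number $d$ is the degrees of freedom of the denominator of Feng and Sun's statistic, and that statistic attains $\sqrt p$ whenever any test does. If the $|\theta_k|$ are bounded, and for $n=7$ the two marginal densities overlap, we find the minimax order $R_n(p)$ of $\|\bth\|^2$ for every sample size:
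\begin{align}\label{rates}
\begin{array}{c|ccccc}
n&4,5,6&7&8&9&\ge10\\ \hline
R_n(p)&p&p/\log^2p&p^{3/5}&\sqrt{p\log p}&\sqrt p
\end{array}
\end{align}
For $n\ge7$ it is attained by a new statistic, which is also invariant and exactly centered. We know of no earlier minimax results for this problem with fixed sample sizes.

The main work is in the lower bounds. We show that every successful test yields a statistic that is approximately of leave-two-out form, and that invariance forces the weight in this form to be singular. The exact version of the first step is related to Hoeffding's (1977) leave-one-out representation of unbiased estimators of zero under moment constraints; see also Fisher (1982). We need a quantitative version for two samples and a zero of second order. We also use the Hunt--Stein averaging argument (Lehmann and Romano 2005, Chapter 8) and the duality between mixtures and additive statistics (Le Cam 1973, Donoho and Liu 1991, Polyanskiy and Wu 2019).

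Section 2 introduces the statistic and gives the upper bounds. Section 3 gives the lower bounds. The proofs are in the appendices.

\section{Our test}
Let $\iota=(i_1,i_2,j_1,j_2)$ consist of two distinct indices from the first sample and two distinct indices from the second, and let $\ave_\iota$ be the average over all such $\iota$. Put
\[
D_{1k\iota}=X_{1i_1k}-X_{2j_1k},\qquad D_{2k\iota}=X_{1i_2k}-X_{2j_2k}.
\]
From the other $n-4$ observations on coordinate $k$ we form two quantities. The first is $V_{k\iota}=\hat\sigma^2_{1k(i_1,i_2)}+\gamma\hat\sigma^2_{2k(j_1,j_2)}$, built from the two leave-two-out sample variances. The sample variance of fewer than two numbers is taken to be zero. The second is $S_{k\iota}$, the sum of squares of these $n-4$ observations about their pooled mean. The statistic of Feng and Sun (2015) is
\[
T_{FS}=\sum_{k=1}^p\ave_\iota\frac{D_{1k\iota}D_{2k\iota}}{V_{k\iota}} .
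\]
For $n\ge7$ we propose
\[
T_\lambda=\sum_{k=1}^p\ave_\iota\frac{D_{1k\iota}D_{2k\iota}}{S_{k\iota}+\lambda^2D_{2k\iota}^2},
\qquad
\lambda=\begin{cases}p^{-1/5},&n=8,\\ p^{-1/4},&n\ne8.\end{cases}
\]
It is unchanged by rescaling or shifting any coordinate. Pooling gains one degree of freedom when $n_1,n_2\ge3$, and the ridge term controls small denominators. The ridge does not involve $D_{1k\iota}$, which therefore stays independent of the rest of its summand. Hence $E(T_\lambda)=0$ under $H_0$. Under $H_1$ the bias caused by the ridge is multiplied by $\theta_k$, and so only its square affects the detectable signal.

Let $Z_k\in\R^n$ collect the observations on coordinate $k$, with the first sample listed first. Fix $K\ge2$. We use the following conditions.
\begin{itemize}
\item[(C1)] Each $X_{i1k}$ has a finite variance and a density $f_{ik}\le K/\sigma_{ik}$, and $K^{-1}\le\sigma_{1k}/\sigma_{2k}\le K$.
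\item[(C2)] $\var\{\sum_kg_k(Z_k)\}\le K\sum_k\var\{g_k(Z_k)\}$ whenever the $g_k(Z_k)$ are square integrable.
\item[(C3)] $|\theta_k|\le K$ for all $k$. If $n=7$, also $\int\min(f_{1k},f_{2k})\ge1/K$ for all $k$.
\end{itemize}
No moment above the second is required. Condition (C2) holds for independent coordinates, and for moving averages of fixed order with a suitable $K$. Let $\cP$ be the class of pairs of distributions satisfying (C1) and (C2), and let $\cP_b$ be the subclass that also satisfies (C3).

Fix $0<\alpha<\beta<1$. A test {\it detects $\rho$ over a class} if its rejection probability is at most $\alpha$ at every member with $\bth=0$, and at least $\beta$ at every member with $\|\bth\|^2\ge\rho$. Throughout, $n_1$ and $n_2$ are fixed and $p$ is sufficiently large. The letters $c$ and $C$ denote positive constants that depend only on $n_1,n_2,\alpha,\beta$ and the constants defining the class.

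\begin{thm}\label{upper}
There are constants $C_0$ and $C$ with the following properties.
\begin{itemize}
\item[(a)] Let $n\ge7$. Put $v_p=p^{3/4}$ if $n=7$ and $v_p=R_n(p)$ if $n\ge8$. The test that rejects when $T_\lambda>C_0v_p$ detects $CR_n(p)$ over $\cP_b$.
\item[(b)] Let $d\ge4$. Put $v_p=\sqrt{p\log p}$ if $d=4$ and $v_p=\sqrt p$ if $d\ge5$. The test that rejects when $T_{FS}>C_0v_p$ detects $Cv_p$ over $\cP$.
\end{itemize}
\end{thm}
The critical values are conservative and depend on $K$. Our concern here is the order of the detectable signal.

\section{Optimality}
The lower bounds already hold in a small neighborhood of the normal model. Let $\varphi$ be the standard normal density. For an integer $s\ge0$, let $\cC$ be the space of functions on $\R$ whose derivatives of orders $0,\dots,s$ are bounded and continuous, with norm $|u|_s=\max_{j\le s}\|u^{(j)}\|_\infty$. For $0<\varepsilon\le1/10$, let $\cM$ be the set of laws
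\[
P=(f\varphi)^{\otimes n_1}\otimes(g\varphi)^{\otimes n_2},\qquad |f-1|_s\le\varepsilon,\quad|g-1|_s\le\varepsilon,
\]
on $\R^n$, where $f\varphi$ and $g\varphi$ are probability densities.

Let $\cN_{s,\varepsilon}$ be the class in which $Z_1,\dots,Z_p$ are independent and $Z_k=a_kY_k+b_k\one$, with $a_k>0$, $b_k\in\R$ and the law of each $Y_k$ in $\cM$. Let $\cN^+_{s,\varepsilon}$ be the larger class in which $Y_k$ may also have one of the normal laws
\[
G_t=N(t,1)^{\otimes n_1}\otimes N(0,1)^{\otimes n_2},\qquad t>0 .
\]
The marginals of $P\in\cM$ have means in $[-0.08,0.08]$, variances in $[0.89,1.1]$ and densities between $0.9\varphi$ and $1.1\varphi$. Hence $\cN_{s,\varepsilon}\subset\cP_b$ and $\cN^+_{s,\varepsilon}\subset\cP$.

\begin{thm}\label{lower}
Fix $0<\varepsilon\le1/10$. The following statements hold for all tests, invariant or not.
\begin{itemize}
\item[(a)] If a test detects $\rho$ over $\cN_{0,\varepsilon}$, then $\rho\ge cR_n(p)$.
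\item[(b)] Let $n\le9$ and fix any $s\ge0$. If a test detects $\rho$ over $\cN_{s,\varepsilon}$, then $\rho\ge c\sqrt{p\log p}$.
\item[(c)] Let $n=10$ and $n_1,n_2\ge3$. If a test detects $\rho$ over $\cN^+_{0,\varepsilon}$, then $\rho\ge c\sqrt{p\log p}$.
\end{itemize}
\end{thm}

Let $\rho^*(\cdot)$ be the infimum of the values of $\rho$ that some test detects over a class.

\begin{cor}
For all $n_1,n_2\ge2$ we have $\rho^*(\cP_b)\asymp R_n(p)$, with $R_n(p)$ given by (\ref{rates}). Moreover,
\[
\rho^*(\cP)\asymp\sqrt p\ \ (d\ge5),\qquad
\rho^*(\cP)\asymp\sqrt{p\log p}\ \ (d=4),\qquad
\rho^*(\cP)\ge c\sqrt{p\log p}\ \ (d\le3).
\]
\end{cor}
The corollary follows from Theorems \ref{upper} and \ref{lower}, because $d\le4$ means that $n\le9$, or that $n=10$ and $n_1,n_2\ge3$. For $n\le6$ the upper bound on $\rho^*(\cP_b)$ is trivial, since $\|\bth\|^2\le K^2p$. The content in that case is that a fixed positive value of $\|\bth\|^2/p$ remains undetectable however many coordinates are observed. We do not determine the exact order of $\rho^*(\cP)$ for $d\le3$.

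The loss arises only when both the scales and the shapes are unknown. Fix one $\iota$. With known scales, $\sum_kD_{1k\iota}D_{2k\iota}/(\sigma_{1k}^2+\gamma\sigma_{2k}^2)$ has mean $\|\bth\|^2$ and variance at most $C(p+\|\bth\|^2)$ over $\cP$. For members of $\cP_b$ with exactly normal marginals, $\sum_k\mathrm{sign}(D_{1k\iota}D_{2k\iota})$ has mean of order $\|\bth\|^2$ and variance at most $Kp$. Both statistics detect $C\sqrt p$ with $n_1=n_2=2$. By Theorem \ref{lower}(b), an arbitrarily small departure from normality, of any fixed smoothness, rules out this order for all $n\le9$.

The next result explains the number ten. Call a function $h$ on $\R^n$ {\it symmetric} if it is unchanged by permutations within each sample, and {\it invariant} if $h(az+b\one)=h(z)$ for all $a>0$ and $b\in\R$. For a function $w$ of $n-4$ variables, let $Jw$ be the average of
\[
(x_1-y_1)(x_2-y_2)\,w(x_3,\dots,x_{n_1},y_3,\dots,y_{n_2})
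\]
over permutations within each sample.

\begin{thm}\label{char}
Fix $s$ and $\varepsilon$. Let $h$ be symmetric, invariant and square integrable under $N(0,{\bf I}_n)$. Suppose that $E_Ph\ge0$ for all $P\in\cM$, with equality whenever the two means agree. Then $h=Jw$ almost everywhere for a unique symmetric square integrable $w$, and for each $a>0$ and $b\in\R$,
\[
w(az+b\one)=a^{-2}w(z)\quad\mbox{almost everywhere}.
\]
A nonzero $h$ of this kind exists if and only if $n\ge10$.
\end{thm}
Thus the leave-two-out form is forced. Four observations go into the numerator and one is spent on the location. Five more are needed for a function of degree $-2$ to be square integrable near the origin.

\appendix
\section*{Appendix A: Proof of Theorem 1}
By invariance we may take $\sigma_{1k}^2+\gamma\sigma_{2k}^2=1$. Then (C1) gives $c\le\sigma_{ik}\le C$ and $f_{ik}\le C$. For one summand we drop the subscripts $k$ and $\iota$. The variables $D_1$, $D_2$ and $(S,V)$ are independent, and $E(D_1)=E(D_2)=\theta$. Put $m=n-5$.

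If $S\le x$, all the $n-4$ remaining observations lie within $2\sqrt x$ of the first of them. Conditioning on that observation, and arguing in the same way within each sample for $V$, we get
\begin{align}\label{ball}
P(S\le x)\le Cx^{m/2},\qquad P(V\le x)\le Cx^{d/2}.
\end{align}

\noindent{\it Part (a).} For $a>0$ let $\psi(a)=E(S+a^2)^{-1}$ and
\[
\chi(a)=E(S+a^2)^{-2}=2\int_0^\infty P(S\le x)(x+a^2)^{-3}dx .
\]
Since $P(S\le x)\le C\min(1,x^{m/2})$,
\begin{align}\label{chi}
\chi(a)\le\begin{cases}Ca^{-2},&m=2,\\ Ca^{-1},&m\ge3,\\ C\log(2+1/a),&m=4,\\ C,&m\ge5.\end{cases}
\end{align}
By (C3), $E(D_1^2)$, $E(D_2^2)$ and $E(S)$ are bounded. The second moment of a summand is $E(D_1^2)E\{D_2^2\chi(\lambda|D_2|)\}$. For $m=2$, $m=3$, $m=4$ and $m\ge5$ it is therefore at most $C\lambda^{-2}$, $C\lambda^{-1}$, $C\log p$ and $C$. Averaging over $\iota$ does not increase these bounds, so (C2) gives $\var(T_\lambda)\le Cv_p^2$ over $\cP_b$.

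The mean of a summand is
\begin{align}\label{mean}
\theta^2\psi(\lambda)+\theta B\ge\frac{\theta^2\psi(\lambda)}2-\frac{B^2}{2\psi(\lambda)},
\qquad B=E[D_2\{\psi(\lambda|D_2|)-\psi(\lambda)\}].
\end{align}
Note that $|\psi'(a)|=2a\chi(a)$, and that $\psi(\lambda)\ge1/\{E(S)+1\}\ge c$.

If $m\ge3$, then $|\psi'|\le C$ and hence $|B|\le C\lambda$. Thus
\[
E(T_\lambda)\ge c\|\bth\|^2-Cp\lambda^2\ge c\|\bth\|^2-CR_n(p).
\]

If $m=2$, then $|\psi'(a)|\le C/a$ and hence $|B|\le CE\big|D_2\log|D_2|\big|\le C$. By (C3) and Chebyshev's inequality, $\min(f_1,f_2)$ has mass at least $1/(2K)$ on some interval of length $C$. For $x\le1$, cut this interval into at most $C/\sqrt x$ cells of length at most $\sqrt x/2$, with masses $\pi_l$. If the three remaining observations fall in one cell, then $S\le x$. By Jensen's inequality, $P(S\le x)\ge\sum_l\pi_l^3\ge cx$. Therefore
\[
\psi(\lambda)\ge\int_{\lambda^2}^1P(S\le x)(x+\lambda^2)^{-2}dx\ge c\log p,
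\]
and (\ref{mean}) gives $E(T_\lambda)\ge c\|\bth\|^2\log p-Cp/\log p$.

In each case $E(T_\lambda)=0$ under $H_0$, and $E(T_\lambda)\ge2C_0v_p$ once $\|\bth\|^2$ is a large enough multiple of $R_n(p)$. Chebyshev's inequality proves (a) when $C_0$ is large.

\medskip\noindent{\it Part (b).} Replace each $V_{k\iota}$ by $\tilde V_{k\iota}=\max(V_{k\iota},1/p)$. By (\ref{ball}) this changes $T_{FS}$ with probability at most $Cp^{1-d/2}\le C/p$. As in (\ref{chi}), $E(\tilde V^{-2})\le Cv_p^2/p$. The modified statistic is $T_1+T_2$, where
\[
T_1=\sum_k\ave_\iota\frac{\theta_k^2}{\tilde V_{k\iota}},\qquad
T_2=\sum_k\ave_\iota\frac{D_{1k\iota}D_{2k\iota}-\theta_k^2}{\tilde V_{k\iota}} .
\]
We have $E(T_2)=0$. Since $\var(D_1D_2)\le C(1+\theta^2)$, (C2) gives $\var(T_2)\le Cv_p^2(1+\|\bth\|^2/p)$. This controls the level, as $T_1=0$ under $H_0$.

Under $H_1$ the Cauchy--Schwarz inequality gives $T_1\ge\|\bth\|^4/\sum_k\ave_\iota\theta_k^2\tilde V_{k\iota}$. Since $E(\tilde V)\le2$, Markov's inequality gives $P(T_1<x\|\bth\|^2)\le2x$. Take $x=(1-\beta)/6$. If $\|\bth\|^2$ is a large enough multiple of $v_p$, then $x\|\bth\|^2/2>C_0v_p$ and $P(|T_2|>x\|\bth\|^2/2)\le(1-\beta)/3$. The power is then at least $\beta$ for large $p$.\qed

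\section*{Appendix B: Proof of Theorem 2}
Write $Q$ for the standard normal law in any dimension, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$. Let $\cH_{a,b}$ be the space of functions in $L^2(Q)$ on $\R^{a+b}$ that are symmetric in the first $a$ and in the last $b$ variables, with $\cH_{0,0}=\R$. Let $\delta(P)$ be the difference of the two marginal means under $P$.

The first lemma turns an arbitrary test into a statistic of one coordinate.

\begin{lemma}\label{dual}
Let either $\cM'=\cM$ and $\Delta=1$, or $\cM'=\cM\cup\{G_t:0<t\le\Delta\}$ with $\Delta\ge1$. Suppose that a test detects $\rho$ over $\cN_{s,\varepsilon}$ or $\cN^+_{s,\varepsilon}$, respectively. Put
\[
r=C_1(\rho+\Delta^2)/p,\qquad C_1=\max\{8(1+\gamma),16/(\beta-\alpha)\},
\]
and suppose that $\delta(P)^2>r$ for some $P\in\cM'$. Then there is an invariant $h\in\cH_{n_1,n_2}$ such that, for all $P\in\cM'$,
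\begin{align}\label{h}
E_Ph\ge\delta(P)^2-r,\qquad E_Ph\le0\ \mbox{ if }\delta(P)=0,\qquad\|h\|\le Cr\sqrt p .
\end{align}
The constant $C$ does not depend on $\Delta$.
\end{lemma}
\pf Write $Y=\bar Y\one+R\,\Xi$, where $\bar Y$ is the average of the entries of $Y$ and $R$ is the length of $Y-\bar Y\one$. The direction $\Xi$ is invariant. For a finitely supported distribution $\pi$ on $\cM'$ put
\[
\ell_\pi=\int E_Q(dP/dQ\mid\Xi)\,d\pi(P).
\]
This is an invariant element of $\cH_{n_1,n_2}$. It is the likelihood ratio of $\Xi$ under the mixture.

Let $\pi_0$ be supported on $\{\delta=0\}$, and let $\pi_1$ satisfy $\int\delta^2d\pi_1\ge r$. Define prior $i=0,1$ as follows. Independently for each $k$, draw the law of $Y_k$ from $\pi_i$ with probability $1/2$, and let it be $Q$ otherwise. Also draw $\log a_k$ uniformly from $[0,H]$ and $b_k$ uniformly from $[0,H']$.

Prior 0 is supported on $H_0$. Under prior 1, the sum $\sum_k\delta_k^2$ has mean $M_1\ge pr/2$ and variance at most $\Delta^2M_1$. It is thus below $pr/4$ with probability at most $8\Delta^2/(pr)\le(\beta-\alpha)/2$. Otherwise $\|\bth\|^2\ge\rho$, because $\theta_k^2\ge\delta_k^2/\{2(1+\gamma)\}$. Hence the two marginal laws of the data are at total variation distance at least $(\beta-\alpha)/2$.

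Observing $aY+b\one$ is equivalent to observing $(b+a\bar Y,\log a+\log R,\Xi)$. The total variation distance between this triple and $(b,\log a,\Xi)$ is at most
\[
E\min(1,|a\bar Y|/H')+E\min(1,|\log R|/H).
\]
This tends to zero if we let $H'\to\infty$ and then $H\to\infty$, with $p$ fixed. The pair $(b,\log a)$ is independent of $\Xi$ and has the same law under both priors. So the two laws of $(\Xi_1,\dots,\Xi_p)$ are also at distance at least $(\beta-\alpha)/2$.

The likelihood ratios of one $\Xi_k$ are $(1+\ell_{\pi_i})/2\ge1/2$. Their chi-square divergence is at most $\|\ell_{\pi_1}-\ell_{\pi_0}\|^2/2$, and it dominates the Kullback--Leibler divergence. Pinsker's inequality now gives
\[
\|\ell_{\pi_1}-\ell_{\pi_0}\|\ge\tau:=(\beta-\alpha)/\sqrt p .
\]

The differences $\ell_{\pi_1}-\ell_{\pi_0}$ form a convex set. Let $g$ be the element of least norm in its closure, rescaled so that $\|g\|=1$. Then $g$ is symmetric and invariant, and $\langle g,\ell_{\pi_1}-\ell_{\pi_0}\rangle\ge\tau$ for all admissible $\pi_0,\pi_1$. Put $g_0=\sup\{E_Pg:P\in\cM',\ \delta(P)=0\}$. These $P$ lie in $\cM$, so $|g_0|\le2^n$. We have shown that the convex set of points
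\[
(x,y)=\Big(\int(\delta^2-r)\,d\pi,\ \int(E_Pg-g_0-\tau)\,d\pi\Big)
\]
does not meet $\{x\ge0,y<0\}$. A separating line gives $\xi_0y\ge\xi x$ on this set, with $\xi_0,\xi\ge0$ not both zero. Some point has $x>0$, so $\xi_0>0$, and we take $\xi_0=1$. Thus
\[
E_Pg-g_0-\tau\ge\xi\{\delta(P)^2-r\}\qquad(P\in\cM').
\]
The choice $P=Q$ gives $\xi\ge\tau/r$. Then $h=(g-g_0)/\xi$ satisfies (\ref{h}).\qed

Next we show that such an $h$ is nearly of the form $Jw$. On $\cH_{a,b}$ define
\[
|h|_*=\sup\{|\langle h,u_1\otimes\dots\otimes u_{a+b}\rangle|:\ |u_i|_s\le1\}\le\|h\| .
\]
This is a norm, because $\cC$ is dense in $L^2(Q)$. We call a linear map {\it bounded} if it is bounded both for $\|\cdot\|$ and for $|\cdot|_*$. The map $J:\cH_{n_1-2,n_2-2}\to\cH_{n_1,n_2}$ is bounded.

Let $\zeta(x)=e^{1/2}\sin x$, so that $\langle\zeta,1\rangle=0$, $\langle\zeta,x\rangle=1$ and $|\zeta|_s\le2$. Let $\cC_0$ be the set of $u\in\cC$ with $\langle u,1\rangle=\langle u,x\rangle=0$. For $h\in\cH_{a,b}$, $\mu,\nu\in\R$ and $u,v\in\cC_0$ put
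\[
\Phi_h(\mu,\nu,u,v)=\langle h,(1+\mu\zeta+u)^{\otimes a}\otimes(1+\nu\zeta+v)^{\otimes b}\rangle .
\]
Then $\Phi_{Jw}=(\mu-\nu)^2\Phi_w$. Let $\kappa=\varepsilon/5$, and let $\cB$ be the set where $|\mu|,|\nu|,|u|_s,|v|_s\le\kappa$. For $(a,b)=(n_1,n_2)$ and a point of $\cB$, $\Phi_h$ equals $E_Ph$ for a law $P\in\cM$ with $\delta(P)=\mu-\nu$. This remains true for $|\mu|\le2\kappa$. Define
\[
\omega(h)=\sup\{|\Phi_h|+|\partial_\mu\Phi_h|:\ (\mu,\nu,u,v)\in\cB,\ \mu=\nu\}.
\]

\begin{lemma}\label{div}
There is a bounded linear map $L:\cH_{n_1,n_2}\to\cH_{n_1-2,n_2-2}$ such that $LJ$ is the identity and $|h-JLh|_*\le C\omega(h)$ for all $h$.
\end{lemma}
\pf We begin with two facts about $h\in\cH_{a,b}$, $a+b\le n$. The first is
\begin{align}\label{norm}
|h|_*\le C\sup_{\cB}|\Phi_h| .
\end{align}
Indeed, let $(f,g)$ lie in a small fixed ball about $(1,1)$ in $\cC^2$. After division by $\langle f,1\rangle$ and $\langle g,1\rangle$, the pair corresponds to a point of $\cB$. So the polynomial $(f,g)\mapsto\langle h,f^{\otimes a}\otimes g^{\otimes b}\rangle$ is bounded by $C\sup_\cB|\Phi_h|$ on this ball. Lagrange interpolation along lines extends the bound to any fixed ball, and polarization in $f$ and in $g$ gives (\ref{norm}). In particular, $\Phi_h$ determines $h$.

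Secondly, expanding the tensor powers writes $\Phi_h$ as a sum of terms
\begin{align}\label{elem}
\mu^i\nu^j\langle h_{ijkl},u^{\otimes k}\otimes v^{\otimes l}\rangle,\qquad h_{ijkl}\in\cH_{k,l},\quad i+k\le a,\quad j+l\le b .
\end{align}
Up to a multinomial coefficient, $h_{ijkl}$ is obtained by integrating some variables of $h$ against $\zeta$ or $1$. So $h\mapsto h_{ijkl}$ is bounded. Conversely, every term of the form (\ref{elem}) equals $\Phi_{h'}$ for an $h'\in\cH_{a,b}$ that is a bounded linear function of its coefficient. To see this, let $\Pi f=f-\langle f,1\rangle-\langle f,x\rangle\zeta$. This map is continuous on $\cC$ and on $L^2(Q)$, and it sends $1+\mu\zeta+u$ to $u$. Apply its adjoint in each variable of the coefficient. Then multiply by $i$ unused variables of the first block and $j$ unused variables of the second, and symmetrize. The result is $h'$.

Now let $\cQ_{a,b}$ be the space of polynomials in $(\mu,\nu)$ of degree at most $a$ in $\mu$ and at most $b$ in $\nu$. It is $\{0\}$ if $a<0$ or $b<0$. The seminorm
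\[
[q]=\sup_{|t|\le\kappa}\{|q(t,t)|+|(\partial_\mu q)(t,t)|\}
\]
on $\cQ_{a,b}$ vanishes exactly on $(\mu-\nu)^2\cQ_{a-2,b-2}$. Extend division by $(\mu-\nu)^2$ from this subspace to a linear map $L_{a,b}:\cQ_{a,b}\to\cQ_{a-2,b-2}$. Since the spaces are finite dimensional,
\begin{align}\label{fin}
\sup_{|\mu|,|\nu|\le\kappa}|q-(\mu-\nu)^2L_{a,b}q|\le C[q].
\end{align}

For $h\in\cH_{n_1,n_2}$ write $\Phi_h=\sum_{k,l}q_{kl}$, where $q_{kl}$ is homogeneous of degrees $k$ and $l$ in $u$ and $v$. For fixed $(u,v)$ we have $q_{kl}\in\cQ_{n_1-k,n_2-l}$. Hence $\sum_{k,l}L_{n_1-k,n_2-l}\,q_{kl}$ is a sum of terms (\ref{elem}) with $(a,b)=(n_1-2,n_2-2)$, whose coefficients are fixed linear combinations of the $h_{ijkl}$. By the two facts it equals $\Phi_w$ for a unique $w\in\cH_{n_1-2,n_2-2}$, and the map $Lh:=w$ is linear and bounded. Since $\Phi_{Jw}=(\mu-\nu)^2\Phi_w$, the map $LJ$ is the identity.

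Finally, let $|u|_s,|v|_s\le\kappa$. Replacing $(u,v)$ by $(tu,t'v)$ and interpolating in $(t,t')\in[0,1]^2$ gives $[q_{kl}]\le C\omega(h)$. By (\ref{fin}), $\sup_\cB|\Phi_{h-JLh}|\le C\omega(h)$, and (\ref{norm}) finishes the proof.\qed

The third step shows that a weight which nearly has the scaling property of Theorem \ref{char} must be large. For a function $w$ of $N$ variables let
\[
(A_lw)(z)=w\{(z+l\one)/2\}\quad(l=0,1),\qquad A=(A_0+A_1)/2 .
\]
For $u\in\cC$, $j\ge0$ and $0\le l<2^j$ put
\[
u^{jl}(y)=u(2^jy-l)\,\varphi(2^jy-l)/\varphi(y).
\]
A change of variables gives
\begin{align}\label{cv}
\big\langle w\{(\cdot+l\one)/2^j\},u_1\otimes\dots\otimes u_N\big\rangle=2^{jN}\langle w,u_1^{jl}\otimes\dots\otimes u_N^{jl}\rangle .
\end{align}
Let $j\ge1$ and $x=2^jy-l$. Then $|y|\le|x|/2+1$, so $\varphi(x)/\varphi(y)\le e^{1-x^2/4}$. Each differentiation in $y$ costs a factor of at most $C2^j(1+|x|)$, and the values of $x$ for different $l$ are spaced one unit apart. Hence
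\begin{align}\label{sum}
\sum_{l}|(u^{jl})^{(t)}(y)|\le C2^{jt}|u|_s\qquad(0\le t\le s,\ y\in\R),
\end{align}
which is trivial for $j=0$. By (\ref{cv}) and (\ref{sum}), $A_0$ and $A_1$ are bounded for $|\cdot|_*$. Applying (\ref{cv}) to $w^2$ with all $u_i=1$ shows that they are bounded for $\|\cdot\|$ too.

\begin{lemma}\label{scale}
There is a constant $\eta_0>0$ with the following property. Suppose that $w\in\cH_{n_1-2,n_2-2}$, $|w|_*=1$ and $|Aw-4w|_*\le\eta$, where $0<\eta\le\eta_0$.
\begin{itemize}
\item[(i)] If $n\le9$, then $\|w\|^2\ge c\log(1/\eta)$.
\item[(ii)] If $s=0$, then necessarily $n\ge7$. Moreover, $\|w\|\ge c2^{c/\eta}$ if $n=7$, and $\|w\|\ge c\eta^{-1/2}$ if $n=8$.
\end{itemize}
\end{lemma}
\pf Put $N=n-4$ and $m=n-5$. If $N=0$, then $w$ is a constant and $|Aw-4w|_*=3$, which contradicts the hypothesis. So let $N\ge1$. Choose $u_i$ with $|u_i|_s\le1$ and $\langle w,u_1\otimes\dots\otimes u_N\rangle\ge1/2$, and set
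\[
U_j=\sum_{l=0}^{2^j-1}u_1^{jl}\otimes\dots\otimes u_N^{jl}.
\]
For $v\in\cH_{n_1-2,n_2-2}$ we have $(A^jv)(z)=2^{-j}\sum_lv\{(z+l\one)/2^j\}$. By (\ref{cv}),
\begin{align}\label{adj}
\langle A^jv,U_0\rangle=2^{mj}\langle v,U_j\rangle .
\end{align}

We need two bounds on $U_j$. By (\ref{sum}), $\|U_j\|_\infty\le C$. Also $E_Q|u_i^{jl}|\le2^{-j}$, so $E_Q|U_j|\le2^{-mj}$. Therefore
\begin{align}\label{gram}
|\langle U_i,U_j\rangle|\le C2^{-mj}\qquad(i\le j).
\end{align}
For the second bound we use the standard device of averaging over signs. Let $e_{il}$, $i<N$, be independent random signs, and put $e_{Nl}=\prod_{i<N}e_{il}$. Then $E\prod_{i\le N}e_{il_i}$ is one if $l_1=\dots=l_N$ and zero otherwise. Thus $U_j=E\bigotimes_{i\le N}(\sum_le_{il}u_i^{jl})$, and (\ref{sum}) yields
\begin{align}\label{proj}
|\langle v,U_j\rangle|\le C2^{sNj}|v|_* .
\end{align}

Let $a_j=4^{-j}\langle A^jw,U_0\rangle$, so that $a_0\ge1/2$. Applying (\ref{adj}) and (\ref{proj}) to $v=Aw-4w$ gives $|a_{j+1}-a_j|\le C\eta2^{(m-2+sN)j}$. Hence, for some constant $c_0>0$,
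\begin{align}\label{key}
\langle w,U_j\rangle\ge\tfrac14\,2^{(2-m)j}\qquad\mbox{whenever}\qquad\eta\sum_{i=0}^{j-1}2^{(m-2+sN)i}\le c_0 .
\end{align}
For every such $j$, the Cauchy--Schwarz inequality and (\ref{gram}) give
\begin{align}\label{cs}
\|w\|\ge c\,2^{(4-m)j/2}.
\end{align}

(i) The condition in (\ref{key}) holds for all $j\le j_0$, where $j_0\ge c\log(1/\eta)$. If $m\le3$, use (\ref{cs}) with $j=j_0$. If $m=4$, put $W=\sum_{j=1}^{j_0}4^jU_j$. Then $\langle w,W\rangle\ge j_0/4$, and (\ref{gram}) gives $\|W\|^2\le C\sum_{i\le j\le j_0}4^{i-j}\le Cj_0$. Hence $\|w\|^2\ge cj_0$.

(ii) Let $s=0$. If $m\le1$, the sum in (\ref{key}) is at most 2. For $\eta_0\le c_0/2$ we then get $\langle w,U_j\rangle\to\infty$, which contradicts (\ref{proj}). If $m=2$, use (\ref{cs}) with $j=\lfloor c_0/\eta\rfloor$. If $m=3$, use (\ref{cs}) with the largest $j$ such that $2^j\le c_0/\eta$.\qed

\noindent{\it Proof of parts (a) and (b).} Let $\Delta=1$ and $r=C_1(\rho+1)/p$. It is enough to prove the stated lower bounds for $pr$. We may assume that $r\le r_0$ for a small constant $r_0\le\kappa^2/2$, since otherwise $pr\ge cp$. The point $(\kappa,0,0,0)\in\cB$ gives a law with $\delta^2=\kappa^2>r$. So Lemma \ref{dual} provides an $h$ satisfying (\ref{h}). At that point $\Phi_h\ge\kappa^2/2$, and hence $M:=|h|_*\ge c$.

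Let $(\mu,\mu,u,v)\in\cB$ and $\phi(t)=\Phi_h(\mu+t,\mu,u,v)$. For $|t|\le\kappa$ we have $\phi(t)\ge-r$ and $|\phi''(t)|\le CM$. Also $\phi(0)\le0$. Taylor's formula at $t=\pm\sqrt r$ gives $|\phi'(0)|\le(1+CM)\sqrt r$. Thus $\omega(h)\le CM\sqrt r$. With $w_0=Lh$, Lemma \ref{div} gives
\begin{align}\label{approx}
|h-Jw_0|_*\le CM\sqrt r,\qquad\|w_0\|\le Cr\sqrt p .
\end{align}
If $r_0$ is small, then $|Jw_0|_*\ge M/2$, and so $|w_0|_*\ge cM$.

Since $A_lh=h$ and $A_lJ=\frac14JA_l$,
\[
w_0-\tfrac14A_lw_0=L(I-A_l)(Jw_0-h),\qquad l=0,1 .
\]
Hence $w=w_0/|w_0|_*$ satisfies
\[
|Aw-4w|_*\le C\sqrt r,\qquad1\le\|w\|\le Cr\sqrt p .
\]
The second relation gives $pr\ge c\sqrt p$ for every $n$. For small $r_0$ we may also apply Lemma \ref{scale} with $\eta=C\sqrt r$.

If $n\le9$, it gives $r\sqrt p\ge c\sqrt{\log(1/r)}$. Either $r>p^{-1/4}$ or $\log(1/r)\ge\frac14\log p$, and in both cases $pr\ge c\sqrt{p\log p}$. This proves (b), and (a) for $n\ge9$.

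Now let $s=0$. If $n=8$, then $r\sqrt p\ge cr^{-1/4}$, so $pr\ge cp^{3/5}$. If $n=7$, then $2^{c/\sqrt r}\le C\sqrt p$, so $pr\ge cp/\log^2p$. If $n\le6$, the assumption $r\le r_0$ contradicts Lemma \ref{scale}, so $pr\ge cp$. This proves (a).

\medskip\noindent{\it Proof of part (c).} Take $s=0$, $\Delta=p^{1/4}$ and $r=C_1(\rho+\sqrt p)/p$. It is enough to show that $pr\ge c\sqrt{p\log p}$, so we may assume $r\le p^{-2/5}$. Let $h$ be given by the second case of Lemma \ref{dual}, and let $w_0=Lh$. The proof of (\ref{approx}) is unchanged. Since $M\le\|h\|\le Cr\sqrt p$,
\[
|h-Jw_0|_*\le Cr^{3/2}\sqrt p\le Cp^{-1/10}.
\]

For $2\le t\le p^{1/100}$, $x\in[2,3]$ and $y\in[0,1]$ consider
\[
P=N(x,t^{-2})^{\otimes n_1}\otimes N(y,t^{-2})^{\otimes n_2}.
\]
This is a rescaled and shifted copy of $G_{t(x-y)}$, and $t(x-y)\le\Delta$. By invariance, $E_Ph\ge t^2(x-y)^2-r$. The ratio $dP/dQ$ is a product of ten factors, each of the form
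\begin{align}\label{lr}
t\varphi\{t(z-x')\}/\varphi(z)\le Ct\exp\{-t^2(z-x')^2/4\},\qquad x'\in\{x,y\}.
\end{align}
Hence $|E_P(h-Jw_0)|\le Ct^{10}p^{-1/10}\le C$. Also $E_P(Jw_0)=(x-y)^2E_Pw_0$, where $w_0$ is evaluated at the six remaining observations. As $x-y\ge1$, we obtain $E_Pw_0\ge t^2-C$. This is at least $t^2/2$ once $t$ exceeds a constant $t_0\ge2$.

Let $W_t$ be the likelihood ratio of these six observations with respect to $Q$, averaged over uniform $x\in[2,3]$ and $y\in[0,1]$. Then $W_t\ge0$, $E_QW_t=1$ and $\langle w_0,W_t\rangle\ge t^2/2$. Because $n_1,n_2\ge3$, both samples are represented among the six. By (\ref{lr}), each of the two averages therefore gains a factor $C/t$, and $W_t\le Ct^4$.

Put $W=\sum_j4^{-j}W_{2^j}$, where the sum is over $t_0\le2^j\le p^{1/100}$. Then
\[
\langle w_0,W\rangle\ge c\log p,\qquad\|W\|^2\le C\sum_{i\le j}4^{-i-j}16^i\le C\log p .
\]
Thus $c\sqrt{\log p}\le\|w_0\|\le Cr\sqrt p$, as required.\qed

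\section*{Appendix C: Proof of Theorem 3}
At each point of $\cB$ with $\mu=\nu$, the function $\Phi_h$ vanishes and has a local minimum in $\mu$. Hence $\omega(h)=0$, and Lemma \ref{div} gives $h=Jw$ with $w=Lh$. Uniqueness holds because $LJ$ is the identity.

Let $F(z)=az+b\one$ with $0<a<1$. The density of $N(b,a^2)$ is at most a constant multiple of $\varphi$, so $w\circ F\in L^2(Q)$. Invariance gives $Jw=h\circ F=a^2J(w\circ F)$, and thus $w\circ F=a^{-2}w$ almost everywhere. These maps generate the whole group, so the identity holds for all $a>0$ and $b\in\R$.

In particular $Aw=4w$. If $n\le9$ and $w\ne0$, then Lemma \ref{scale}(i) applies to $w/|w|_*$ for every small $\eta>0$. This gives $\|w\|=\infty$, a contradiction. If $n\ge10$, take $w=1/S$, where $S$ is the sum of squares of the $n-4$ arguments about their mean. Under $Q$ we have $S\sim\chi^2_{n-5}$, so $w\in L^2(Q)$. Then $h=Jw$ is nonzero, symmetric and invariant, and $E_Ph=\delta(P)^2E_P(1/S)$.\qed

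\vspace{0.5cm}\noindent{\small\bf References}\footnotesize
\begin{description}
\item Bai, Z. and Saranadasa, H. 1996. Effect of high dimension: by an example of a two sample problem, Statistica Sinica, 6, 311--329.
\item Chen, S. X. and Qin, Y.-L. 2010. A two-sample test for high-dimensional data with applications to gene-set testing, The Annals of Statistics, 38, 808--835.
\item Donoho, D. L. and Liu, R. C. 1991. Geometrizing rates of convergence, II, The Annals of Statistics, 19, 633--667.
\item Feng, L. and Sun, F. 2015. A note on high dimensional two sample mean test, arXiv:1502.05455.
\item Feng, L., Zou, C., Wang, Z. and Zhu, L. 2015. Two-sample Behrens--Fisher problem for high-dimensional data, Statistica Sinica, 25, 1297--1312.
\item Fisher, N. I. 1982. Unbiased estimation for some non-parametric families of distributions, The Annals of Statistics, 10, 603--615.
\item Hoeffding, W. 1977. Some incomplete and boundedly complete families of distributions, The Annals of Statistics, 5, 278--291.
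\item Ingster, Yu. I. and Suslina, I. A. 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models, New York: Springer.
\item Le Cam, L. 1973. Convergence of estimates under dimensionality restrictions, The Annals of Statistics, 1, 38--53.
\item Lehmann, E. L. and Romano, J. P. 2005. Testing Statistical Hypotheses, 3rd ed., New York: Springer.
\item Li, J. 2022. Finite sample $t$-tests for high-dimensional means, arXiv:2203.08786.
\item Park, J. and Ayyala, D. N. 2013. A test for the mean vector in large dimension and small samples, Journal of Statistical Planning and Inference, 143, 929--943.
\item Polyanskiy, Y. and Wu, Y. 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.
\item Shu, H. and Zhu, T. 2027. Joint multiplier bootstrap with leave-out standardization for growing-order U-statistics and maxima, arXiv:2612.46431.
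\item Srivastava, M. S., Katayama, S. and Kano, Y. 2013. A two sample test in high dimensional data, Journal of Multivariate Analysis, 114, 349--358.
\end{description}
\end{document}
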